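# Universal Tours and Steiner Trees from Chains of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia, Lin, Noubir, Rajaraman and Sundaram showed that a polynomial-time $(\sigma,I)$-partition scheme for an $n$-point metric yields a universal TSP tour and a rooted universal Steiner tree of stretch $O(\sigma^2 I\log_\sigma n)$. We give a short, deterministic, self-contained proof of both statements. Our hierarchy consists of overlapping sets, each contained in its parent, so that we never have to track the movement of cluster leaders. The hierarchy does not depend on the root, which lets one estimate settle both problems. We also prove from scratch the resulting bounds of $O(\log^4 n/\log\log n)$ for arbitrary metrics and $O(\log n)$ for metrics with bounded doubling constant.

## 1 Introduction

A technician maintains machines all over a city, and each morning some of them need a visit. She would like to list the machines once, and then follow the list every day, skipping those that are working. Her employer would like a single tree network, in which any group of machines reports to the main office using only the branches it needs.

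In both cases one structure is fixed in advance and then restricted to an unknown subset. Its *stretch* is the worst ratio between the cost of the restriction and the optimal cost for that subset. The main theorem of Jia et al. [9] says that sparse partitions of a metric space give tours and trees of small stretch. This paper gives a simpler proof.

### 1.1 Our results

Let an $n$-point metric have a polynomial-time $(\sigma,I)$-partition scheme with $\sigma\ge1$, and put $\rho=2\sigma+2$.

- We construct in polynomial time a tour of stretch at most $10\rho^2I\lceil\log_\rho n\rceil$ (Section 4).
- For any root, we construct in polynomial time a spanning tree with the same bound for all subsets containing the root. As in [9], any two vertices may be joined by an edge (Section 5).
- With the standard schemes proved in Section 3, both bounds become $O(\log^4n/\log\log n)$ for arbitrary metrics. They become $O(\log n)$ when the doubling constant, Euclidean dimension or expansion rate is bounded.

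These are the guarantees of Theorems 1 and 2 and Corollaries 1–4 of [9], obtained by a different algorithm. Two ideas shorten the proof.

*Every ancestor of a vertex contains that vertex.* In [9], each level partitions the leaders of the level below. The analysis must bound how far leaders drift, and then transfer a separated set of terminals to their leaders (Equation 1 and Lemma 6 there). We compute each level independently, let its sets overlap, and take as parent any containing set of the next level. Counting ancestors then amounts to counting the sets that meet the terminals.

*The root is chosen last.* In [9], the tour needs a cutoff argument at the top of the hierarchy (Equation 2). The tree needs a decomposition into distance bands, a rerouting of the optimal Steiner tree, and a second analysis of the levels (Lemmas 8 and 9). We build the hierarchy without a root and afterwards collapse the sets near the root. This gives the tree. It also analyzes the tour, since there the root may be picked after the subset is known.

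What remains is one estimate, Lemma 4. Its sum is an ordinary geometric series, so the summation lemma of [9] (Lemma 7) is not needed either.

### 1.2 Related work

Platzman and Bartholdi [11] found universal tours of logarithmic stretch in the plane. Jia et al. [9] introduced the problems for general metrics. From them we keep the notion of sparse partition, scales in ratio $\Theta(\sigma)$, the depth-first order, and the accounting by levels.

For arbitrary metrics, Gupta, Hajiaghayi and Räcke [8] obtain the better bound $O(\log^2n)$, which we do not recover. They sample $O(\log n)$ trees from the distribution of [6] and show that every vertex has a tree that approximates all of its distances. That argument does not start from a partition scheme, and so does not give Theorems 1 and 2. Our route to polylogarithmic stretch uses neither randomness nor tree embeddings.

Two later proofs are closest to ours. Erschler and Mitrofanov [5] treat tours in spaces of finite Assouad–Nagata dimension. They also start from covers, but first modify them so that any two sets are nested or disjoint, a step we avoid. Cutting an optimal tour into arcs, as we do in Lemma 4, appears in their Section 3. Busch et al. [4] treat Steiner trees in graphs using nested partitions. They avoid bands by requiring each partition to keep a ball around a fixed root intact. Our collapse has the same purpose, but is applied after the hierarchy is built.

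The other ingredients are known. Enlarging a sparse partition into a cover appears in Filtser [7, Lemma 6]. Sequences of covers linked by containment are the anti-Čech systems of coarse geometry [12]. Walking around a tree to obtain a tour is classical; for universal tours through a fixed root, see [3]. Lemma 1 is the ball-growing argument of [1, 2, 10], and Lemma 2 is the usual net argument, also used in [9]. Our contribution is the argument of Sections 4 and 5, in which one containment tree and one estimate give both theorems.

## 2 Universal tours and trees

Let $(V,d)$ be a metric space with $n\ge2$ vertices. Write $B_t(v)$ for the closed ball of radius $t$ about $v$, and $d(v,A)=\min_{a\in A}d(v,a)$. The cost $\|G\|$ of a tour or tree is its total edge length.

For $S\subseteq V$, let $\mathrm{OptTr}_S$ be a cheapest tour of $S$ and $\mathrm{OptSt}_S$ a cheapest Steiner tree connecting $S$. Walking around the tree and taking shortcuts gives

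$$\|\mathrm{OptTr}_S\|\le2\|\mathrm{OptSt}_S\|.\tag{1}$$

All costs vanish when $|S|\le1$, so we consider only $|S|\ge2$.

**Definition 1 (UTSP)** *For a tour $C$ of $V$, let $C_S$ visit $S$ in the cyclic order of $C$. The stretch of $C$ is the maximum of $\|C_S\|/\|\mathrm{OptTr}_S\|$ over all $S$.*

**Definition 2 (UST)** *For a tree $T$ with vertex set $V$, let $T_S$ be its smallest subtree containing $S$. The stretch of $T$ for a root $r$ is the maximum of $\|T_S\|/\|\mathrm{OptSt}_S\|$ over all $S$ containing $r$.*

## 3 Sparse partitions

**Definition 3 ([9])** *A $(t,\sigma,I)$-partition divides $V$ into parts of diameter at most $\sigma t$ so that every ball $B_t(v)$ meets at most $I$ parts. A $(\sigma,I)$-partition scheme computes one for any given $t>0$.*

The two lemmas of this section are needed only for the corollaries.

### 3.1 General metric spaces

**Lemma 1** *Every $n$-point metric has a deterministic polynomial-time $(4\log_2n,\ 1+\log_2n)$-partition scheme.*

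**Proof:** We form parts in phases. A phase starts with $U$ equal to the set of unassigned vertices and repeats the following step until $U$ is empty. Pick $v\in U$, put $U_i=U\cap B_{2ti}(v)$, and take the least $i\ge0$ with $|U_{i+1}|\le2|U_i|$. Make $U_i$ a part and delete $U_{i+1}$ from $U$.

Minimality gives $2^i\le|U_i|\le n$, so the part has diameter at most $4t\log_2n$. Parts from the same phase are more than $2t$ apart, so a ball of radius $t$ meets at most one part per phase. Each step assigns at least half of the vertices it deletes. Hence each phase assigns at least half of the unassigned vertices, and there are at most $1+\log_2n$ phases. □

### 3.2 Special metric spaces

A metric has *doubling constant* $\lambda$ if each ball is covered by $\lambda$ balls of half its radius. It is *growth-restricted with expansion rate* $c$ if $|B_{2t}(v)|\le c|B_t(v)|$ for all $v$ and $t>0$.

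**Lemma 2** *There is a deterministic polynomial-time $(2,I)$-partition scheme with $I=\lambda^2$ for doubling constant $\lambda$, with $I=5^q$ for subsets of Euclidean $\mathbb R^q$, and with $I=c^4$ for expansion rate $c$.*

**Proof:** Greedily choose a maximal set of centers at pairwise distances greater than $t$, and assign each vertex to a center within distance $t$. The parts have diameter at most $2t$. A part meeting $B_t(v)$ has its center $x$ in $B_{2t}(v)$, so it suffices to count these centers.

In the doubling case, $\lambda^2$ balls of radius $t/2$ cover $B_{2t}(v)$, and each holds at most one center. In the other cases, the balls $B_{t/2}(x)$ are disjoint and lie in $B_{5t/2}(v)$. In $\mathbb R^q$, each takes up a $5^{-q}$ fraction of its volume. Under growth restriction, each holds at least a $c^{-4}$ fraction of its vertices, because $B_{5t/2}(v)\subseteq B_{8t}(x)$. □

## 4 Universal TSP

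**Theorem 1** *Given an $n$-point metric with a polynomial-time $(\sigma,I)$-partition scheme, $\sigma\ge1$, Algorithm 1 returns in polynomial time a tour of stretch at most $10\rho^2I\lceil\log_\rho n\rceil$, where $\rho=2\sigma+2$.*

Scale the metric so that its smallest nonzero distance is $2$. Let $m$ be the least integer with $\rho^{m-1}\ge\operatorname{diam}(V)$.

---

**Algorithm 1** CHAIN-TOUR

1. *Clusters.* For $j=0,\dots,m$, compute a $(2\rho^{j-1},\sigma,I)$-partition of $V$. The *clusters of level $j$* are the distinct sets $\{v:d(v,P)\le\rho^{j-1}\}$, where $P$ ranges over the parts.
2. *Parents.* For each cluster of level $j<m$, choose as its parent any cluster of level $j+1$ that contains it.
3. *Output.* Let $H$ be the tree whose nodes are the level-$0$ clusters and their ancestors, with clusters of different levels counted as different nodes. Order the children of each node arbitrarily. Return the tour $C$ that lists the leaves in depth-first order.

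---

**Lemma 3** *(i) Clusters of level $j$ have diameter at most $\rho^j$. (ii) A nonempty set of diameter at most $\rho^{j-1}$ lies in some cluster of level $j$ and meets at most $I$ of them.*

**Proof:** Put $t=\rho^{j-1}$. A cluster has diameter at most $2t\sigma+2t=\rho^j$. For (ii), fix a vertex $x$ of the set. The set lies in the cluster grown from the part containing $x$. If it meets the cluster grown from a part $P$, then $P$ meets $B_{2t}(x)$, and at most $I$ parts do so. □

Lemma 3 shows that parents exist and that the clusters of level $0$ are exactly the singletons. The only cluster of level $m$ is $V$. So $H$ is a tree with one leaf for each vertex. Since $m$ is at most logarithmic in the ratio of the largest to the smallest distance, the algorithm runs in time polynomial in the input length.

Now fix any $r\in V$. Call a node $A$ of level $j$ *near* if $d(r,A)\le\rho^j$, and *far* otherwise. Give it the label

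$$\ell(A)=\begin{cases}r&\text{if $A$ is near,}\\ \text{the vertex at the first leaf of the subtree of $A$}&\text{if $A$ is far.}\end{cases}$$

Because parents contain their children, the parent of a near node is near, and a far node contains its label. Every leaf $\{v\}$ has label $v$, since $\{r\}$ is the only near leaf.

Give each edge $AA'$ of $H$ the length $d(\ell(A),\ell(A'))$. For $S\subseteq V$, let $H[S]$ be the union of the paths from the leaves of $S$ to the top of $H$, and let $w_r(S)$ be its total length.

**Lemma 4** *If $r\in S$ and $k=|S|\ge2$, then $w_r(S)\le5\rho^2I\lceil\log_\rho k\rceil\cdot\|\mathrm{OptTr}_S\|$.*

**Proof:** Put $W=\|\mathrm{OptTr}_S\|$. Let $A$ be a level-$j$ node of $H[S]$ with parent $A'$. If $A$ is near, the edge $AA'$ has length $0$. If $A$ is far, then $\ell(A)\in A'$ and $d(\ell(A'),A')\le\rho^{j+1}$, so the edge has length at most $2\rho^{j+1}$.

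Every node of $H[S]$ contains a vertex of $S$, and all vertices of $S$ are within distance $W$ of $r$. So far nodes occur in $H[S]$ only at levels with $\rho^j<W$.

Fix such a level $j$. It has at most $k$ nodes of $H[S]$, since each leaf has one ancestor there. For a second bound, view the optimal tour as a circle of length $W$. Cut it into $\lceil W/\rho^{j-1}\rceil\le2W/\rho^{j-1}$ arcs of length at most $\rho^{j-1}$. By Lemma 3(ii), the vertices on one arc meet at most $I$ clusters of level $j$. So at most $2IW/\rho^{j-1}$ of these clusters meet $S$. Multiplying the two bounds by $2\rho^{j+1}$ gives

$$w_r(S)\le\sum_{j:\ \rho^j<W}\min\{2k\rho^{j+1},\ 4\rho^2IW\}.$$

At most $\lceil\log_\rho k\rceil$ levels satisfy $W/k\le\rho^j<W$, and each contributes at most $4\rho^2IW$. Over the levels with $\rho^j<W/k$, the terms $2k\rho^{j+1}$ form a geometric series with sum at most $4\rho W$. This is at most $\rho^2W$, since $\rho\ge4$. □

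**Proof of Theorem 1:** Given $S$, choose $r$ to be any vertex of $S$. We may do so because neither $H$ nor $C$ depends on $r$. The depth-first walk around $H[S]$ uses every edge twice and meets the leaves in the order of $C$. Its labels form a closed walk in $(V,d)$ of length $2w_r(S)$ that has $C_S$ as a subsequence. The triangle inequality gives $\|C_S\|\le2w_r(S)$, and Lemma 4 completes the proof. □

Substituting Lemmas 1 and 2 gives the following bounds.

**Corollary 1** *For every $n$-point metric, a tour of stretch $O(\log^4n/\log\log n)$ can be found in deterministic polynomial time.*

**Corollary 2** *For metrics of bounded doubling constant, Euclidean dimension or expansion rate, a tour of stretch $O(\log n)$ can be found in deterministic polynomial time.*

## 5 Universal Steiner trees

The labels that analyzed the tour also define the tree.

**Theorem 2** *Under the hypotheses of Theorem 1, and for any root $r\in V$, Algorithm 2 returns in polynomial time a spanning tree of stretch at most $10\rho^2I\lceil\log_\rho n\rceil$.*

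---

**Algorithm 2** CHAIN-TREE

1. *Hierarchy.* Build $H$ as in Algorithm 1 and label it using $r$.
2. *Output.* For each $v\in V$, merge all nodes labeled $v$ into the vertex $v$, discarding loops. Return the resulting graph $T$.

---

**Proof of Theorem 2:** The nodes labeled $r$ are exactly the near nodes. They are closed under taking parents, so they form a subtree of $H$. For $v\ne r$, the nodes labeled $v$ form a path going up from the leaf $\{v\}$, because the first child of a far node is far and has the same label. Contracting disjoint subtrees of a tree leaves a tree, so $T$ is a spanning tree of $V$.

Let $S$ contain $r$. The image of $H[S]$ in $T$ is connected, contains $S$, and has cost $w_r(S)$. Hence $\|T_S\|\le w_r(S)$. Now apply Lemma 4 and inequality (1). □

**Corollary 3** *For every $n$-point metric and every root, a spanning tree of stretch $O(\log^4n/\log\log n)$ can be found in deterministic polynomial time.*

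**Corollary 4** *For metrics of bounded doubling constant, Euclidean dimension or expansion rate, and every root, a spanning tree of stretch $O(\log n)$ can be found in deterministic polynomial time.*

**Remark.** For $1<\sigma\le n$, the bound in Theorems 1 and 2 is $O(\sigma^2I\log_\sigma n)$, the form stated in [9]. For $\sigma=1$ it is $O(I\log n)$. For $\sigma>n$ the form in [9] holds trivially, since any tour, and the star centered at $r$, has stretch at most $n\le\sigma^2\log_\sigma n$.

## 6 Open Problems

- *Dependence on $\sigma$:* In Lemma 4, one factor of $\rho$ comes from the diameter of the clusters and the other from the gap between levels. Is there an equally short deterministic argument that gives stretch $O(\sigma I\log n)$?
- *Arbitrary metrics:* To our knowledge, the gap between the lower bound $\Omega(\log n)$ [3, 9] and the upper bound $O(\log^2n)$ [8] remains open for both problems.

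## References

[1] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

[2] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, pages 503–513, 1990.

[3] A. Bhalgat, D. Chakrabarty, and S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. arXiv:1011.3770.

[4] C. Busch, C. Dutta, J. Radhakrishnan, R. Rajaraman, and S. Srinivasagopalan. On strong graph partitions and universal Steiner trees. arXiv:1111.4766. Preliminary version in *FOCS*, 2012.

[5] A. Erschler and I. Mitrofanov. Assouad–Nagata dimension and gap for ordered metric spaces. arXiv:2109.12181.

[6] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, pages 448–455, 2003.

[7] A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447.

[8] A. Gupta, M. T. Hajiaghayi, and H. Räcke. Oblivious network design. In *SODA*, pages 970–979, 2006.

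[9] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005. Numbering follows the full version of July 22, 2009.

[10] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13(4):441–454, 1993.

[11] L. K. Platzman and J. J. Bartholdi III. Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM*, 36(4):719–737, 1989.

[12] J. Roe. *Lectures on Coarse Geometry*. American Mathematical Society, 2003.
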